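# Transduced Learners for Automatic Families: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transduced learner reads one datum per cycle and updates its long term memory by a finite transducer. Jain, Kuek, Martin and Stephan showed that every learnable automatic family has a consistent and conservative learner of this kind. The present work gives a short proof in which the memory is updated by two one-line rational expressions. Every stored datum is kept with its own copy of the current question, so a question about all past data is answered within one cycle. Two further rules bound the memory of the same learner exponentially in the length of the longest datum, a bound previously obtained with a different learner. A short proof of the hierarchy of polynomial memory bounds is also included.

## 1 Introduction

In the model of Gold [6], a learner is shown the members of an unknown language one by one and has to converge to an index for it. Angluin [1] described the learnable indexed families in terms of finite tell-tale sets. Jain, Luo and Stephan [9] studied automatic families and found that learners with automatic update functions fail on some learnable ones, because they cannot retain enough data. Case, Jain, Seah and Stephan [4] recovered full learning power by adding work tapes, stacks or a queue.

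Jain, Kuek, Martin and Stephan [8] let a finite transducer compute the updates. Their main result is (a) below; (b) and (c) are their principal results on memory. Here $n$ is the length of the longest datum seen so far.

- (a) Every learnable automatic family has a consistent and conservative transduced learner, whose conjectures are indices of the given family or the symbol ? [8, Proposition 22].
- (b) Every learnable automatic family has a transduced learner with memory $O(c^n)$ for some constant $c$ [8, Proposition 14].
- (c) For every $k\ge 1$, transduced learners learn more automatic families with memory $O(n^{k+1})$ than with memory $O(n^k)$ [8, Corollary 9].

The difficulty in (a) is that a transducer can neither duplicate a long word nor carry it across its memory, and yet each hypothesis must be compared with all past data. In [8], the data are interleaved in a two-dimensional padded array. A question travels through this array over many cycles, at double speed so as to overtake the data arriving meanwhile. Result (b) has a separate proof, which simulates a learner for fat texts from [9].

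In the present proof, the memory is a plain list and no word travels. Each datum is stored together with a copy of the current question, and all copies are updated at once. It remains to supply a fresh copy for each new datum. For this, the questions are arranged as $t_0,t_1,\dots$ with an automatic successor function $s$, and the memory holds the whole list $t_0,\dots,t_p$ up to the current one. Prepending $t_0$ and applying $s$ to every entry but the last gives
$$t_0,\ s(t_0),\ \dots,\ s(t_{p-1}),\ t_p \quad=\quad t_0,\ t_1,\ \dots,\ t_p,\ t_p .$$
So the list is restored and a spare copy of $t_p$ is left over. This observation replaces the array memory.

The other ingredients are known. The identity above is a finite form of the familiar recursive definition of the stream of iterates of a function. The learning strategy is Angluin's [1], as it is in [8], and first-order definitions of tell-tales go back to [9]. Removing duplicates in phases with a length-lexicographic counter is taken from [8]. For (c), the witnessing families, the lower bound and the two-letter case of the data structure are from [8]. The seven-case extraction of the hypothesis given there is replaced by delaying in the style of Pitt [11], which treats all degrees at once.

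## 2 Plan of the paper

Section 3 gives the definitions and the standard facts used. Section 4 proves (a) as Proposition 3. Section 5 adds the memory bound (b) in Proposition 4. Section 6 proves (c) as Corollary 7. No result of [8] or [9] is assumed.

## 3 Preliminaries

Languages are subsets of $\Sigma^*$ for a finite alphabet $\Sigma$. The empty word is $\varepsilon$, the length-lexicographic order is $\le_{ll}$, and $S_{\le n}=\{x\in S:|x|\le n\}$. The convolution $conv(u_1,\dots,u_r)$ writes the words $u_i$ on parallel tracks, padding the shorter ones at the end.

### 3.1 Automatic Relations and Functions

A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. A family $\{L_e:e\in I\}$ is automatic if $I$ is a nonempty regular set and $\{(e,x):e\in I,\ x\in L_e\}$ is automatic. The order $\le_{ll}$ and the comparison of lengths are automatic. Two standard facts are needed.

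- **(A1)** A relation which is first-order definable from automatic relations is automatic [7,10].
- **(A2)** If $R$ is automatic and each $u$ has only finitely many $v$ with $R(u,v)$, then there is a constant $\ell$ such that $R(u,v)$ implies $|v|\le |u|+\ell$. Otherwise, the part of some $v$ beyond the end of $u$ could be pumped.

### 3.2 Transducers

A *transducer* is a nondeterministic finite automaton whose transitions are labelled with tuples of words. It accepts the componentwise concatenations of the labels along its accepting runs. A relation accepted in this way is *transduced*, and so is a function with such a graph. The following facts are classical [2,5].

- **(T1)** Automatic relations are transduced. Transduced relations are closed under union, componentwise concatenation and Kleene star.
- **(T2)** Restricting one component of a transduced relation to a regular set gives a transduced relation. Hence one may make case distinctions on regular properties of an input.
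- **(T3)** If a transduced function has one output, and this is the only input of a second transduced function, then the composition is transduced.

### 3.3 Learning Theory

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which the words that occur are exactly the members of $L$. A learner starts with a fixed memory, which is a word over some finite alphabet. In each cycle, it maps its memory and the next item of the text to a new memory and a hypothesis. The hypothesis is an index in $I$ or the symbol ?; the learners below start with ?. The learner is *transduced* if this map is. It *learns* the family if, on every text for a member $L$, its hypotheses converge to an index of $L$.

Throughout, $D$ is the set of words seen so far, including the current one, and $n$ is the greatest length of a word in $D$, with $n=0$ if $D=\emptyset$. Memory bounds are bounds on the length of the memory in terms of $n$. A learner is *consistent* if it conjectures an index $e$ only when $D\subseteq L_e$. It is *conservative* if it gives up an index $e$, for another index or for ?, only when $D\not\subseteq L_e$.

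Only the easy direction of Angluin's characterisation [1] is used: in a learnable family, every member $L$ has a finite subset $F$, called a *tell-tale*, such that no member $L'$ satisfies $F\subseteq L'\subsetneq L$. One can take for $F$ the words in a locking sequence [3] for $L$.

## 4 Consistent and Conservative Learning

This section proves the main result. Fix a learnable automatic family $\{L_e:e\in I\}$. The questions which the learner asks and the format of its memory are described first.

**Description 1 (Tests).** For $e\in I$, let
$$H_e=\{\min\nolimits_{ll}(L_e\setminus L_d): d\in I,\ L_d\subsetneq L_e\}.$$
Every $L_d\subsetneq L_e$ omits a word from a fixed tell-tale of $L_e$, so $H_e$ is a finite subset of $L_e$. By definition,
$$H_e\subseteq L_d\subseteq L_e \quad\text{implies}\quad L_d=L_e. \tag{1}$$

Let $\top$ be a new symbol. A *test* is a word $t=conv(0^j,e,y)$ with $e\in I$, $|e|\le j$ and $y\in H_e\cup\{\top\}$. Write $e(t)=e$ and $y(t)=y$. If $y\neq\top$, the test asks whether $y$ has been seen. If $y=\top$, the test is called *closing*.

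Order the tests first by $j$, then by $e$ and then by $y$, using $\le_{ll}$ and putting $\top$ last. Each $j$ has finitely many tests, so this order lists them as $t_0,t_1,t_2,\dots$. By (A1), the set of tests is regular and the successor function $s(t_i)=t_{i+1}$ is automatic.

The tests with the same $j$ and $e$ are consecutive and end with a closing test. They form an *examination* of $e$. Every index has infinitely many examinations.

**Description 2 (Memory).** The memory has the form
$$b\ \langle t_0\rangle\langle t_1\rangle\cdots\langle t_p\rangle\ [t_p,x_1][t_p,x_2]\cdots[t_p,x_m],$$
where $b$ is a bit, $t_p$ is the current test and $\{x_1,\dots,x_m\}=D$. The brackets are symbols, and $[t,x]$ abbreviates $[\,conv(t,x)\,]$. The blocks $\langle t\rangle$ are called *rungs* and the blocks $[t,x]$ are called *cells*. The bit records whether all words asked for so far in the current examination were found. The initial memory is $1\langle t_0\rangle$.

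The memory is *ready* if $b=1$, the last rung holds a closing test, and every cell $[t,x]$ satisfies $x\in L_{e(t)}$.

**Proposition 3.** *Every learnable automatic family has a consistent and conservative transduced learner whose conjectures are indices of the given family or ?.*

**Proof.** In each cycle, the learner does the following.

1. **Store.** If the datum is a word $x$, insert the cell $[t_p,x]$ after the last rung.
2. **Advance.** If the memory is not ready, add the rung $\langle t_{p+1}\rangle$ and replace $t_p$ by $t_{p+1}$ in all cells. The new bit $b'$ is $1$ iff either $t_p$ is closing, or $b=1$ and some cell $[t_p,x]$ had $x=y(t_p)$.
3. **Conjecture.** If the memory is now ready, output the index $e(t)$ of the current test $t$. Otherwise output ?.

*The learner is transduced.* In the expressions below, each parenthesised factor denotes the set of all its instances, its variables being local to that factor. Apart from brackets, each factor is an automatic relation, so the expressions are transduced by (T1). As a relation between old memory, datum and new memory, storing is
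$$\big(b,\ \varepsilon,\ b\langle t_0\rangle\big)\cdot\big(\langle t\rangle,\ \varepsilon,\ \langle s(t)\rangle\big)^*\cdot\big(\langle t\rangle,\ x,\ [t,x]\big)\cdot\big([t,x],\ \varepsilon,\ [t,x]\big)^*.$$
Indeed, the first two factors rebuild all $p+1$ rungs from the first $p$. The third turns the old last rung into the new cell, and the fourth copies the old cells. On a pause, the memory is just copied.

For a given value of $b'$, advancing is
$$\big(b,\ b'\langle t_0\rangle\big)\cdot\big(\langle t\rangle,\ \langle s(t)\rangle\big)^*\cdot\big([t,x],\ [s(t),x]\big)^*.$$
Step 3 copies the memory and writes to the second output either ? or the index track of the last rung.

Readiness and the value of $b'$ are regular properties of the memory, since they depend only on $b$, on the last rung, and on whether some cell lies in a given regular set. By (T2) and (T3), the cycle is a transduced function. It is defined whenever the memory consists of a bit, one or more rungs and any number of cells. Outside this regular set, let its outputs be constant.

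*The learner is consistent and conservative.* It conjectures $e$ only when the memory is ready, and then $D\subseteq L_e$. If the next datum is a pause or belongs to $L_e$, the memory is still ready after Step 1, and $e$ is conjectured again.

*The learner learns the family.* Consider a text for a member $L$, and suppose that the learner advances infinitely often. Then it begins an examination of some index $e$ of $L$ at a time when $H_e\subseteq D$. The bit is $1$ at the beginning of every examination, and it stays $1$ during this one. As $D\subseteq L_e$ always holds, the memory is ready forever once the closing test is reached. This is a contradiction.

So the learner eventually stays at one closing test with its memory ready, and it converges to the index $e$ of that test. Since $b=1$, every word of $H_e$ has been seen, so $H_e\subseteq L$. Since the memory stays ready, $L\subseteq L_e$. By (1), $L=L_e$. □

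For illustration, suppose that $t_0,t_1$ form an examination of $e$, where $L_e=\{0\}^*$ and $H_e=\{0\}$, and that $t_2$ is not closing. On the data $0$, $00$, $1$, the learner proceeds as follows.

| Datum | New memory | Hypothesis |
|---|---|---|
| $0$ | $1\langle t_0\rangle\langle t_1\rangle[t_1,0]$ | $e$ |
| $00$ | $1\langle t_0\rangle\langle t_1\rangle[t_1,00][t_1,0]$ | $e$ |
| $1$ | $1\langle t_0\rangle\langle t_1\rangle\langle t_2\rangle[t_2,1][t_2,00][t_2,0]$ | ? |

## 5 An Exponential Memory Bound

The memory above can grow while $n$ stays fixed, because rungs accumulate and because data are repeated. One additional rule deals with each cause.

**Proposition 4.** *The learner in Proposition 3 can be chosen to use memory $O(c^n)$, for a constant $c$ depending only on the family.*

**Proof.** Say that a member $L$ of the family *needs* a test $t$ if no closing test $t'$ before $t$ has $L_{e(t')}=L$. Thus $L$ needs the tests up to the end of the first examination of one of its indices. The relation "some member $L\subseteq\Sigma^*_{\le|u|}$ needs $t$" is automatic by (A1). For each $u$, it holds for only finitely many $t$, as $\Sigma^*_{\le|u|}$ has finitely many subsets. By (A2), there is a constant $\ell\ge|t_0|$ such that for all $r$,
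$$\text{a member } L\subseteq\Sigma^*_{\le r}\text{ needs only tests of length at most } r+\ell. \tag{2}$$

A cell $[t,x]$ may now carry a *counter* $z\in\Sigma^*$ on a further track. New cells have no counter, and only the clean-up below changes counters. Insert the following steps between Steps 2 and 3.

- **Reset.** If the current test is longer than $n+\ell$, set $b=1$, delete all rungs except $\langle t_0\rangle$, and replace the test in every cell by $t_0$.
- **Clean up.** If no cell has a counter, begin a new *phase* by giving every cell the counter $\varepsilon$. Then, in either case, consider the cells with $z=x$. Remove the counter from the first of them and delete the others. Replace every remaining counter by its length-lexicographic successor.

All counters present at one time are equal. So the cells with $z=x$ hold the same datum, and no member of $D$ is lost.

*Both steps are transduced.* A reset is due iff the last rung $\langle t\rangle$ has $|t|>\ell$ and every cell $[t,x]$ has $|t|>|x|+\ell$. This is a regular condition, as is the absence of counters. Both steps delete blocks or apply automatic functions to them. The choice for each block depends on a regular property of that block and on whether a cell with $z=x$ has already been passed.

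*The learner remains correct.* By induction, all rungs hold tests of length at most $n+\ell$ at the end of each cycle. As $n$ never decreases, a reset occurs only directly after an advance. So consistency and conservativeness hold as before, and it suffices to exclude infinitely many advances on a text for a member $L$.

If there are finitely many resets, the earlier argument applies. Otherwise, let $e$ be the first index of $L$ to be examined. From some time on, $H_e\subseteq D$ and all tests needed by $L$ have length at most $n+\ell$. For finite $L$ this follows from (2), and for infinite $L$ it holds because $n$ is unbounded. After the next reset, the learner reaches the first closing test for $e$ with $b=1$ and stays there forever, a contradiction.

*The memory is bounded.* The rungs hold distinct words of length at most $n+\ell$ over a fixed alphabet, so their number is at most exponential in $n$. Let $N=|\Sigma^*_{\le n}|$. Each phase so far has lasted at most $N$ cycles. The surviving cells which received a counter in the previous phase hold distinct data, so there are at most $N$ of them. All other cells were created during the previous or the current phase, so there are at most $2N$ of them. Every block has length at most $n+\ell+2$, and the bound follows. □

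## 6 The Hierarchy of Polynomial Memory Bounds

This section is independent of the preceding two. Fix $k\ge1$ and let $S=\{0\}^*\{1\}^*\cdots\{k-1\}^*$, so that $|S_{\le n}|=\binom{n+k}{k}=\Theta(n^k)$. With two new letters $\alpha$ and $\beta$, let $\mathcal L_k$ be the automatic family of the sets
$$L_{\beta^{i+1}}=S_{\le i}\qquad\text{and}\qquad L_{v\alpha^i}=S_{\le|v|+i}\setminus\{v\}\qquad(v\in S,\ i\ge0).$$
The lower bound is the counting argument of [8, Proposition 7], included for completeness.

**Proposition 5.** *Every learner for $\mathcal L_k$ needs memory $\Omega(n^k)$ on some data of length at most $n$.*

**Proof.** Suppose that listings of two subsets $A,B\subseteq S_{\le n}$ lead to the same memory, and that $v\in A\setminus B$. Continue both listings with the same text for $S_{\le n}\setminus\{v\}$. This gives texts for $S_{\le n}$ and for $S_{\le n}\setminus\{v\}$ on which the learner has the same limit, a contradiction. So the $2^{|S_{\le n}|}$ subsets lead to distinct memories, one of which has length $\Omega(n^k)$. □

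**Proposition 6.** *The family $\mathcal L_k$ has a transduced learner with memory $O(n^k)$.*

**Proof.** Data outside $S$ are treated as pauses, so assume $D\subseteq S$. Consider the tree consisting of $\varepsilon$ and all prefixes of words in $D$. List its nodes in preorder, visiting children with larger last letter first. Write a special symbol for the root and the last letter for every other node, and mark the symbols of the nodes in $D$. The result is the *code* of $D$. Its length lies between $n+1$ and $|S_{\le n}|$.

A transducer can insert a word $x\in S$ while copying the code. Suppose that it has read a prefix $u$ of $x$ and has just written the symbol of the node $u$. Let $a$ be the next letter of $x$. The subtrees at the children $ua'$ with $a'>a$ come next in the code, and they contain only letters greater than $a$. The symbol after them, if any, belongs either to a child $ua'$ with $a'\le a$ or to a later sibling of a nonempty prefix of $u$. In the latter case, its letter is less than $a$.

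The transducer therefore copies symbols as long as their letters exceed $a$. If the next symbol has the letter $a$, it is the symbol of $ua$ and is copied. Otherwise $ua$ is absent, and $a$ is inserted here. The transducer marks the symbol of $x$ and copies the rest. In doing so, it also finds out whether $x$ is new.

Every word in $L_e$ has length at most $|e|$, and if $D\in\mathcal L_k$ then $D$ has an index of length at most $n+1$. Consider a deterministic one-tape Turing machine which keeps the code on a read-only track. It tries all indices $e$ with $|e|\le n+1$ and compares $L_e$ with $D$ on all words of length at most $n+1$, looking words up as above. It halts with the first $e$ such that $L_e=D$, or with ? if there is none. With a fixed number of further tracks, it needs only the space occupied by the code.

The memory of the learner is a configuration of this machine, at first the initial configuration for $D=\emptyset$. Each cycle has three steps.

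1. If the datum is a new word, write the initial configuration for the new code. Otherwise copy the configuration. The transducer guesses the case and verifies it during the insertion.
2. Perform one step of the machine, unless it has halted. This is a local rewriting.
3. Conjecture the result of the machine if it has halted, and ? otherwise.

By (T3), this learner is transduced, and its memory has length $O(n^k)$. Every $L\in\mathcal L_k$ is finite. So on a text for $L$, the machine is started for the last time with $D=L$, and the learner converges to an index of $L$. □

Applying Propositions 5 and 6 to $\mathcal L_{k+1}$ gives the hierarchy.

**Corollary 7.** *For every $k\ge1$, some automatic family has a transduced learner with memory $O(n^{k+1})$ but no learner with memory $O(n^k)$.*

## 7 Conclusion and Open Problems

A transducer can duplicate a word when it is also given all predecessors of that word under an automatic successor function. This lets a transduced learner keep its current question beside every datum and run Angluin's strategy directly. Consistency, conservativeness and exponential memory are thereby achieved by one learner. The constant $c$ in Proposition 4 depends on the alphabet of the indices as well as on $\Sigma$, which suggests the following question.

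**Open Problem 8.** *For $|\Sigma|\ge2$, does every learnable automatic family over $\Sigma$ have a consistent and conservative transduced learner with memory $O(|\Sigma|^n)$?*
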